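# An Exact Gain–Loss Criterion for the Optimality of Likelihood Ratio Tests in Prospect Theory Based $M$-ary Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this letter, the perceptions of gains and losses that guarantee the optimality of a likelihood ratio test (LRT) for a behavioral decision-maker are determined exactly. The result holds for any number of hypotheses and for a class of weight functions that contains the Prelec weights with $0<\alpha<1$ and the Tversky–Kahneman weights with $1/2\le\alpha<1$. It is proved that optimality can fail if and only if two decisions are both gains under every hypothesis, except possibly one sufficiently probable hypothesis under which both are losses. For Prelec weights, the critical prior probability is $2/e$, regardless of $\alpha$. In particular, an LRT is always optimal in the loss domain, although the risk need not be monotone or concave. In addition, the gain–loss patterns that can force randomization are characterized for three or more hypotheses, and for two hypotheses with nearly equal priors.

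## I. Introduction

For a decision-maker who minimizes the Bayes risk, comparing likelihood ratios with thresholds is optimal whatever the costs and priors are [1]. Prospect theory describes human decision-makers differently: outcomes are valued as gains or losses, and probabilities pass through a nonlinear weight function [2]. The resulting criterion is the *behavioral risk* [3]. Weight functions fitted to experiments are typically inverse S-shaped, that is, concave for small probabilities and convex for large ones [4], [5]. The behavioral risk is then, in general, not concave, convex, or monotone in the error probabilities.

Weights that are concave or convex on the whole unit interval are studied in [3]. For two hypotheses, Gezici and Varshney [6, Prop. 1] prove that an LRT is optimal if the two decisions have values of opposite signs under one of the hypotheses. For all other signs, their conclusion is that an LRT may or may not be optimal. They also show that a mixture of two LRTs always suffices, and ask when an optimal LRT must be randomized. Dulek, Ozturk, and Gezici [7] extend the mixture result to $M$ hypotheses and general criteria, and note that no randomization is needed for a concave criterion. The loss-domain examples in [6] and [7] use Tversky–Kahneman weights with $\alpha>1$, outside the inverse S-shaped range. In the classification literature, Bayes-type rules are known to be optimal for monotone criteria under continuity assumptions [8], and randomized thresholds can be needed without them [9]. For a given distribution, optimality of a Bayes-type rule is related in [10] to the optimum lying on the boundary of the achievable set.

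This letter replaces the inconclusive case of [6, Prop. 1] by a necessary and sufficient condition on the signs and priors, valid for the standard inverse S-shaped weights and every $M\ge2$ (Proposition 2). The starting point is that a single hypothesis can force two decisions to be separated by a hyperplane (Proposition 1). In the loss domain with regular observations, every optimal rule is shown to be an ordinary Bayes rule, so that the mixtures of [6], [7] are not needed (Proposition 3). Finally, the randomization question of [6] is answered for $M\ge3$, and for $M=2$ over a range of priors (Proposition 4).

## II. Problem Formulation and Theoretical Results

Consider hypotheses $\mathcal H_0,\dots,\mathcal H_{M-1}$, $M\geq 2$, with priors $\pi_j>0$. An *observation model* is a vector $\mathbf p=(p_0,\dots,p_{M-1})$ of densities on a space $\Gamma$ with respect to a $\sigma$-finite measure $dr$. Points at which all densities vanish are discarded, and null sets are ignored. A decision rule $\phi$ selects decision $i\in\{0,\dots,M-1\}$ with probability $\phi_i(r)$. Let $X(\phi)$ be the matrix with entries $x_{ij}=\int\phi_ip_j\,dr$ and rows $\mathbf x_i$. The behavioral risk is

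$$f=\sum_{i,j}v_{ij}\,w(\pi_jx_{ij}),\tag{1}$$

where $w$ is a continuous weight function and $v_{ij}$ is the perceived cost, or value, of decision $i$ under $\mathcal H_j$. An outcome is a *loss* if $v_{ij}>0$ and a *gain* if $v_{ij}<0$. The matrix of signs of the $v_{ij}$ is the *sign pattern*. The set $\mathcal S$ of achievable matrices is convex and compact, being a continuous linear image of the weak\*-compact convex set of rules. Hence, an optimal rule exists.

A rule is called an *LRT* if, for every pair $i\ne k$, there is a vector $\mathbf a\ne\mathbf 0$ such that

$$\int\left[\phi_i\,(\mathbf a^T\mathbf p)^-+\phi_k\,(\mathbf a^T\mathbf p)^+\right]dr=0,\tag{2}$$

where $z^\pm=\max\{\pm z,0\}$. That is, $i$ is selected only where $\mathbf a^T\mathbf p\ge0$, and $k$ only where $\mathbf a^T\mathbf p\le0$.

For $M=2$, this gives the two forms of LRT in [6], with thresholds in $[0,\infty]$. Indeed, on the tie set $\mathbf p$ is proportional to a fixed vector, so $\phi$ can be made constant there without changing $X$. For any $M$, condition (2) is restrictive only if the densities are linearly independent, which for $M=2$ means $p_0\ne p_1$.

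A model is *regular* if $\{r:\mathbf a^T\mathbf p(r)=0\}$ is null for every $\mathbf a\neq\mathbf 0$. Gaussian location testing with distinct means is an example. In a regular model, every LRT is nonrandomized and has convex polyhedral decision regions in the space of likelihood ratios.

For a rule $\phi$, the rows obtainable by redistributing decisions $i$ and $k$ form the convex set

$$\mathcal Z_{ik}=\left\{\int u\,\mathbf p\,dr:\ 0\le u\le\phi_i+\phi_k\right\}\subset\mathbb R^M .$$

***Lemma 1:*** *If $\mathbf x_i\notin\operatorname{int}\mathcal Z_{ik}$ for all $i\ne k$, then $\phi$ is an LRT. If $X(\phi)$ is an extreme point of $\mathcal S$, then $\phi$ is a nonrandomized LRT.*

*Proof:* A supporting hyperplane of $\mathcal Z_{ik}$ at $\mathbf x_i$ gives $\mathbf a\ne\mathbf 0$ with $\mathbf a^T\mathbf x_i=\int(\phi_i+\phi_k)(\mathbf a^T\mathbf p)^+dr$, which is (2).

If $X(\phi)$ is extreme, then no $\mathbf x_i$ is interior to $\mathcal Z_{ik}$, so $\phi$ is an LRT. Suppose that $\phi_i,\phi_k\ge\delta>0$ on a set of positive measure. Shifting probability $\pm\delta$ between $i$ and $k$ on that set exhibits $X(\phi)$ as the midpoint of two distinct points of $\mathcal S$, a contradiction. ∎

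Let $I_j=\{\pi_j\}$ if $M=2$, and $I_j=(0,\pi_j]$ if $M\ge3$. This set contains every possible positive value of $\pi_j(x_{ij}+x_{kj})$ for $i\neq k$. Hypothesis $\mathcal H_j$ is said to *resolve* the pair $\{i,k\}$ if, for every $s\in I_j$, the function

$$\psi(t)=v_{ij}\,w(t)+v_{kj}\,w(s-t)\tag{3}$$

is either constant on $[0,s]$ or has no local minimum in $(0,s)$.

***Proposition 1:*** *If every pair of decisions is resolved by some hypothesis, then an LRT is optimal in every observation model. If the constant alternative is never needed, then every optimal rule is an LRT.*

*Proof:* Among the minimizers of $f$ in $\mathcal S$, choose $X=X(\phi)$ with the largest Euclidean norm. Suppose that $\mathbf x_i\in\operatorname{int}\mathcal Z_{ik}$, and let $\mathcal H_j$ resolve $\{i,k\}$. For all small $|t|$, the matrix obtained by changing only $(x_{ij},x_{kj})$ to $(x_{ij}+t,x_{kj}-t)$ is achievable. Hence, $\pi_jx_{ij}$ is an interior local minimizer of (3) with $s=\pi_j(x_{ij}+x_{kj})$, and $\psi$ must be constant.

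All these matrices are then optimal, and one of them has a larger norm than $X$. This is a contradiction, so Lemma 1 applies. The choice of $X$ is used only when $\psi$ is constant, which gives the second statement. ∎

For $M=2$ and a continuous, strictly increasing $w$, opposite signs make (3) strictly monotone, and the condition of [6] is recovered. To treat equal signs, let $A=w''/w'$, the negative of the Arrow–Pratt index of $w$ [11]. The following is assumed in the rest of this section. It is verified for the standard weights in Section III.

***Assumption W:*** *The weight $w$ is continuous on $[0,1]$ and real analytic on $(0,1)$, with $w(0)=0$, $w'>0$, and $w'(0^+)=\infty$. For some $\kappa>0$ and $\theta\in(1/2,1]$,*

$$A(q)\le\kappa\left(\frac1{\theta-q}-\frac1q\right),\qquad 0<q<\theta.\tag{4}$$

Adding two instances of (4) gives

$$A(t)+A(s-t)\le0\quad\text{for }0<t<s\le\theta,\tag{5}$$

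with strict inequality if $s<\theta$.

***Lemma 2:*** *Let $0<s<1$ and $A(t)+A(s-t)\le0$ on $(0,s)$. For $\beta,\gamma>0$, the function $\beta w(t)+\gamma w(s-t)$ has exactly one critical point in $(0,s)$. It increases strictly before that point and decreases strictly after it.*

*Proof:* The ratio $R(t)=w'(t)/w'(s-t)$ has logarithmic derivative $A(t)+A(s-t)\le0$. It is analytic and runs from $\infty$ to $0$, so it is strictly decreasing. The derivative of the given function is $w'(s-t)(\beta R(t)-\gamma)$. ∎

The prior $\pi_j$ is called *large* if $A(t)+A(s-t)>0$ for some $s\in I_j$ and $t\in(0,s)$. By (5), a large prior exceeds $\theta>1/2$, so at most one prior is large. A pair $\{i,k\}$ of distinct decisions is called *critical* if, for every $j$, one of the following holds:

- $v_{ij}<0$ and $v_{kj}<0$;
- $v_{ij}>0$, $v_{kj}>0$, and $\pi_j$ is large.

The main result states that critical pairs are the only obstruction.

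***Proposition 2:*** *Fix the priors and a sign pattern.*

*Case (a): If there is no critical pair, then an LRT is optimal for all values with that pattern and in every observation model.*

*Case (b): If there is a critical pair, then there are values with that pattern and a regular model for which no LRT is optimal. If the pair consists of gains under all hypotheses, this holds for all values with that pattern, in every model for which*

$$\omega=\max_j \mathrm P\Big(p_j(r)\le\sum_{l\ne j}p_l(r)\ \Big|\ \mathcal H_j\Big)$$

*is below a positive constant depending on $w$, the priors, and the values.*

*Proof:* **Case (a):** For each pair $\{i,k\}$, there is a $j$ for which neither alternative holds. If $v_{ij}v_{kj}\le0$, then (3) is strictly monotone or zero. Otherwise, both values are positive and $\pi_j$ is not large, so Lemma 2 excludes an interior local minimum. Thus, $\mathcal H_j$ resolves the pair, and Proposition 1 applies.

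**Case (b):** First, let $v_{ij},v_{kj}<0$ for all $j$. Suppose that each model in a sequence with $\omega\to0$ has an optimal LRT. Along a subsequence, the matrices of these LRTs converge to some $X^*$.

The sets $G_j=\{p_j>\sum_{l\ne j}p_l\}$ are disjoint. For any column-stochastic matrix $Y$, a rule that uses column $j$ of $Y$ on $G_j$ achieves $Y$ to within $\omega$ in each entry. Therefore, $X^*$ minimizes (1) over all column-stochastic matrices. It follows that $x^*_{ij}>0$ for all $j$, since otherwise moving a small mass $t$ to that entry would change $f$ by $v_{ij}w(\pi_jt)+O(t)<0$. Likewise, $x^*_{kj}>0$ for all $j$.

On the other hand, take $\mathbf a$ from (2) and $j$ with $|a_j|$ maximal. On $G_j$, $\mathbf a^T\mathbf p$ is nonzero and has the sign of $a_j$. Hence, $\phi_i$ or $\phi_k$ vanishes on $G_j$, and $\min\{x_{ij},x_{kj}\}\le\omega$. This is a contradiction in the limit. Gaussian location models with small variance are regular and have arbitrarily small $\omega$, so this scenario is settled.

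Next, let $v_{i\ell},v_{k\ell}>0$ with $\pi_\ell$ large. For $j\ne\ell$, both outcomes are then gains and $\pi_j<1/2$. Choose $s_\ell\in I_\ell$ and $\tau\in(0,1)$ with $A(s_\ell\tau)+A(s_\ell(1-\tau))>0$. Set $s_j=\pi_j$ for $j\ne\ell$, and define

$$L_j(t,t')=\frac{w(s_jt)}{s_jw'(s_j\tau)}+\frac{w(s_jt')}{s_jw'(s_j(1-\tau))}$$

for $t,t'\ge0$ and $t+t'\le1$. Both partial derivatives equal $1$ at $(\tau,1-\tau)$. For $j\ne\ell$, this point is the unique maximizer of $L_j$, by monotonicity, (5), and Lemma 2. In contrast, $t\mapsto L_\ell(t,1-t)$ has a strict local minimum at $\tau$, since its second derivative there is positive.

For an integer $n>M$, define the linearly independent probability vectors

$$u_j(r)=\frac{1-1/n}{M}+\frac{\mathbf 1\{r=j\}}{n},\qquad r=0,\dots,M-1,$$

and let $p_j=(s_j/\pi_j)u_j$. If $s_\ell<\pi_\ell$, which requires $M\ge3$, place the remaining probability under $\mathcal H_\ell$ on one extra letter.

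For the moment, give the value zero to all decisions other than $i$ and $k$. Since $v_{i\ell},v_{k\ell}>0$, an optimal rule uses only those other decisions on the extra letter. Write $t_j=\sum_ru_j(r)\phi_i(r)$ and $t_j'=\sum_ru_j(r)\phi_k(r)$. Choose the values in rows $i$ and $k$ so that the risk of such a rule is

$$f=L_\ell(t_\ell,t'_\ell)-n\sum_{j\ne\ell}L_j(t_j,t'_j).\tag{6}$$

These values have the required signs.

Compare an optimal rule with the rule that has $(\phi_i,\phi_k)=(\tau,1-\tau)$ on the first $M$ letters. Since $L_\ell$ is bounded, $L_j(\tau,1-\tau)-L_j(t_j,t_j')=O(1/n)$ for $j\ne\ell$. Thus, $(t_j,t_j')\to(\tau,1-\tau)$ as $n\to\infty$, uniformly over optimal rules. The same holds for $\ell$, because $|t_\ell-t_j|$ and $|t'_\ell-t'_j|$ are at most $1/n$.

Let $m_j=1-t_j-t_j'$. Since $u_\ell\le2u_j$, it holds that $m_\ell\le2m_j$. For large $n$, replacing all decisions other than $i$ by $k$ on the first $M$ letters changes (6) by at most

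$$2m_\ell-\frac n2\sum_{j\ne\ell}m_j\le\Big(4-\frac n2\Big)\sum_{j\ne\ell}m_j .$$

Optimality therefore forces every $m_j$ to vanish. For large $n$, each term of (6) is then at least its value at $(\tau,1-\tau)$, with equality only if $t_j=\tau$. Hence, $t_j=\tau$ for all $j$. Fix such an $n$.

By linear independence, every optimal rule has $\phi_i(r)=\tau$ and $\phi_k(r)=1-\tau$ for $r=0,\dots,M-1$. A vector $\mathbf a$ satisfying (2) must then be orthogonal to $\mathbf p(0),\dots,\mathbf p(M-1)$, which span $\mathbb R^M$. So no LRT is optimal.

It remains to obtain regularity and the prescribed signs in the other rows. Replace the letters by consecutive unit intervals starting at $0$, with constant densities on each. An optimal rule has averages $\tau$ and $1-\tau$ on each of the first $M$ intervals, so it still violates (2).

Now replace $p_j$ by $(1-\epsilon)p_j+\epsilon C_jr^{j+1}$, where $C_j$ normalizes the monomial. This model is regular, since $\mathbf a^T\mathbf p$ is a nonconstant polynomial on each interval. Also replace each zero value by $\epsilon$ times its prescribed sign. Suppose that optimal LRTs exist along a sequence $\epsilon\to0$. Pass to a subsequence along which the rules converge weak\* and their vectors $\mathbf a$ for $\{i,k\}$, scaled to unit length, converge. The densities converge in $L^1$, so the limiting rule is optimal for $\epsilon=0$ and satisfies (2) for $\{i,k\}$. This is a contradiction. ∎

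***Remark 1:*** *If no prior exceeds $\theta$, an LRT is always optimal if and only if at most one decision is a gain under all hypotheses. If there are no gains, an LRT is optimal for all priors.*

In the loss domain, the optimal rule can be identified further. The use of the gradient as a cost matrix is known for monotone criteria [8]. The additional point here is that ties can be excluded without monotonicity.

***Proposition 3:*** *Let $v_{ij}>0$ for $i\ne j$ and $v_{jj}\ge0$, and let the model be regular. Let $\phi$ be any optimal rule, and let $U$ be the set of decisions it uses with positive probability. Then, $\phi$ selects the almost everywhere unique minimizer over $i\in U$ of*

$$\sum_j\tilde c_{ij}\,\pi_jp_j(r),\qquad \tilde c_{ij}=v_{ij}\,w'(\pi_jx_{ij}).\tag{7}$$

*Proof:* A hypothesis with $\pi_j\le1/2$ resolves every pair with a nonconstant $\psi$, so $\phi$ is an LRT by Proposition 1. Regularity gives $p_j>0$ almost everywhere. Hence, $0<\pi_jx_{ij}<1$ for $i\in U$, and $f$ is differentiable in these rows. By first-order optimality, $\phi$ minimizes the Bayes risk with costs $\tilde c_{ij}$ among rules that use only $U$. It therefore minimizes (7) pointwise. By regularity, it suffices to show that the rows of $(\tilde c_{ij})_{i\in U}$ are distinct.

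Suppose that rows $i$ and $k$ coincide, and let $\pi_\ell$ be a maximal prior. For $t\in[0,1]$, add $t(x_{i\ell}\phi_k-x_{k\ell}\phi_i)$ to $\phi_i$ and subtract it from $\phi_k$. This yields a valid rule, in which $\mathbf x_i$ changes by $t\Delta$ and $\mathbf x_k$ by $-t\Delta$, where $\Delta=x_{i\ell}\mathbf x_k-x_{k\ell}\mathbf x_i$.

Here, $\Delta_\ell=0$. Also, $\Delta\ne\mathbf 0$, because (2) and regularity give $\mathbf a^T\mathbf x_i>0>\mathbf a^T\mathbf x_k$. At $t=0$, the first derivative of the risk vanishes, and the second derivative is

$$\sum_{j\ne\ell}\pi_j^2\Delta_j^2\,\tilde c_{ij}\left[A(\pi_jx_{ij})+A(\pi_jx_{kj})\right].$$

This is negative by (5), since $\tilde c_{ij}=\tilde c_{kj}>0$ and $\pi_j\le1/2<\theta$ for $j\ne\ell$. Optimality is contradicted. ∎

In models that are not regular, an optimal LRT may have to be randomized. Randomization is called *unnecessary* for a sign pattern if a nonrandomized LRT is optimal for all values with that pattern and in every model. A pattern is *trivial* if one row consists of gains and all other rows consist of losses. Let $\pi_{\min}$ and $\pi_{\max}$ denote the minimum and maximum priors.

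***Proposition 4:*** *Fix the priors and a sign pattern without zeros.*

*Case (a): For $M\ge3$, randomization is unnecessary if and only if the pattern is trivial, or all outcomes are losses and $w$ is concave on $[0,\pi_{\max}]$.*

*Case (b): For $M=2$, randomization is unnecessary if the pattern is trivial, or if all outcomes are losses and $\pi_{\max}<\theta$. If $w$ is not concave on $[0,\pi_{\min}]$, every nontrivial pattern containing a gain requires randomization for some values and some model.*

*Proof:* For a trivial pattern, always selecting the row of gains minimizes every term of (1), and this rule is an LRT. For the negative statements, it suffices to give a finite model in which one randomized rule beats all nonrandomized rules. Zero values may be used in such an example, since finitely many strict inequalities survive a small change of the values.

If two different rows contain gains, say $v_{ij}$ and $v_{kl}$, take a one-letter model. Set $v_{ij}=-1/w(\pi_j)$, $v_{kl}=-1/w(\pi_l)$, and all other values to zero. Every nonrandomized rule has risk at least $-1$. Selecting $i$ with a small probability and $k$ otherwise gives a lower risk, as $w'(0^+)=\infty$. So only patterns with gains in at most one row remain.

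**Case (a):** If all outcomes are losses and $w$ is concave on $[0,\pi_{\max}]$, then $f$ is concave. As in [7], it is minimized at an extreme point of $\mathcal S$, and Lemma 1 applies.

In the other remaining scenarios, the hypotheses can be relabeled and a row $i$ chosen so that $v_{i1}>0$, all other rows consist of losses, and either (A) $v_{i0}<0$, or (B) $w''>0$ somewhere in $(0,\pi_0)$. Fix $k\ne i$. Choose $[b-d,b+d]\subset(0,\pi_0)$, $d>0$, on which $w''<0$ in (A), as is possible by (4), and $w''>0$ in (B).

Use three letters $\mathsf I,\mathsf K,\mathsf N$ with the following joint probabilities.

- Under $\mathcal H_0$, the letter $\mathsf N$ has mass $2d$. Mass $b-d$ is on $\mathsf I$ in (A) and on $\mathsf K$ in (B). The rest is on the third letter.
- Under $\mathcal H_1$, the letter $\mathsf N$ has mass $2\delta d$, and $\mathsf I$ and $\mathsf K$ each have mass $\pi_1/2-\delta d$.
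- Under every other hypothesis, all mass is on $\mathsf I$.

Set $v_{i0}=-1/w'(b)$ in (A), and $v_{k0}=1/w'(b)$ in (B). Set $v_{i1}=1/(\delta w'(\pi_1/2))$, $v_{k2}=V$, and $v_{m1}=V$ for $m\ne i,k$. All other values are zero.

For $t\in[-1,1]$, let $\phi^t$ select $i$ on $\mathsf I$ and $k$ on $\mathsf K$. On $\mathsf N$, let it select $k$ with probability $(1+t)/2$ and $i$ otherwise. Then,

$$f(\phi^t)=F(t)+\frac{w(\pi_1/2-\delta dt)}{\delta w'(\pi_1/2)},$$

where $F(t)=-w(b-dt)/w'(b)$ in (A) and $F(t)=w(b+dt)/w'(b)$ in (B). In both scenarios, $F$ is strictly convex and $F'(0)=d$. As $\delta\to0$,

$$f(\phi^{\pm1})-f(\phi^0)\to F(\pm1)-F(0)\mp d>0 .$$

A rule that selects $i$ on both $\mathsf I$ and $\mathsf K$ is worse than $\phi^0$ by at least an amount of order $1/\delta$. Fix a small $\delta$. Every remaining nonrandomized rule incurs a positive multiple of $V$, and is worse than $\phi^0$ for large $V$.

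**Case (b):** Let all outcomes be losses and $\pi_{\max}<\theta$. Identify $X$ with $(x,y)=(x_{10},x_{11})$, so that $f=g(x)+h(y)$ with

$$g(x)=v_{00}w(\pi_0(1-x))+v_{10}w(\pi_0x),$$
$$h(y)=v_{01}w(\pi_1(1-y))+v_{11}w(\pi_1y).$$

Let $B(x)=\kappa\left(\frac1{1-x}-\frac1x\right)$. By (4), $\pi_jA(\pi_jx)<B(x)$ on $(0,1)$. Since $B(1-x)=-B(x)$, differentiation gives

$$g''(x)<B(x)g'(x),\qquad h''(y)<B(y)h'(y).\tag{8}$$

In particular, neither $g$ nor $h$ has a local minimum in $(0,1)$.

Suppose that a minimizer $(x,y)$ is not extreme, so that $(x,y)\pm(d_1,d_2)\in\mathcal S$ for some $(d_1,d_2)\neq(0,0)$. By the preceding observation, $d_1$ and $d_2$ are both nonzero. Hence, $(x,y)\in(0,1)^2$. Optimality gives $g'd_1+h'd_2=0$ and, together with (8),

$$0\le g''d_1^2+h''d_2^2<-d_1d_2\left[B(x)h'+B(y)g'\right].\tag{9}$$

Thus, $g'$ and $h'$ are not both zero, and hence neither is zero.

Since $(0,0)$ and $(1,1)$ belong to $\mathcal S$, first-order optimality also gives $g'x+h'y\le0\le g'(1-x)+h'(1-y)$. Therefore, $g'$ and $h'$ have opposite signs, and $d_1d_2>0$. Moreover,

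$$B(x)h'+B(y)g'=\kappa\left[\frac{g'(1-x)+h'(1-y)}{(1-x)(1-y)}-\frac{g'x+h'y}{xy}\right]\ge0,$$

where $g'$ and $h'$ denote the derivatives at the minimizer and all juxtapositions are products. This contradicts (9). Every minimizer is therefore extreme, and Lemma 1 applies.

Finally, up to relabeling, let $v_{i0}<0<v_{i1}$, and let the other row $k$ consist of losses. Choose $[b-d,b+d]\subset(0,\pi_1)$ on which $w''>0$. Give $(\mathsf I,\mathsf N,\mathsf K)$ the masses $(\pi_0-2\delta d,\,2\delta d,\,0)$ under $\mathcal H_0$ and $(b-d,\,2d,\,\pi_1-b-d)$ under $\mathcal H_1$. Set $v_{i0}=-1/(\delta w'(\pi_0))$, $v_{i1}=1/w'(b)$, and row $k$ to zero. With $\phi^t$ as above and $\delta\to0$,

$$f(\phi^{\pm1})-f(\phi^0)\to\frac{w(b\mp d)-w(b)}{w'(b)}\pm d>0 .$$

Selecting $i$ on $\mathsf K$ only adds a loss, and selecting $k$ on $\mathsf I$ raises the risk by an amount of order $1/\delta$. So $\phi^0$ beats all nonrandomized rules for small $\delta$. ∎

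***Remark 2:*** *The argument based on (8) also allows $v_{00}=0$ or $v_{11}=0$. It does not require the risk to be concave.*

## III. Examples and Conclusions

In this section, Assumption W is verified for the two standard families of weights, and the resulting conditions are stated explicitly. Continuity, analyticity, and $w(0)=0$ are clear for both.

### A. Example 1: Prelec Weights

Let $w(q)=\exp(-t^\alpha)$ with $t=-\ln q$ and $0<\alpha<1$ [5]. Then, $w'(q)=\alpha t^{\alpha-1}\exp(t-t^\alpha)$ is positive and tends to $\infty$ as $q\to0$. Also,

$$qA(q)=\alpha(t^{\alpha-1}-1)+(1-\alpha)\Big(\frac1t-1\Big)\le(1-\alpha^2)\Big(\frac1t-1\Big),\tag{10}$$

where the inequality is the tangent bound at $1$ for the concave function $z^{1-\alpha}$, evaluated at $z=1/t$.

For $q<2/e$, it holds that $t=1-\ln(eq)\ge2-eq>0$. Hence,

$$qA(q)\le(1-\alpha^2)\,\frac{eq-1}{2-eq},$$

which is (4) with $\theta=2/e$ and $\kappa=(1-\alpha^2)/2$.

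The equality in (10) shows that $A(q)$ has the sign of $q-1/e$, so $A(\pi_j/2)>0$ if $\pi_j>2/e$. Therefore, *a prior is large exactly when it exceeds $2/e\approx0.736$*. For $M=2$, Proposition 2 settles Case (b) of [6, Prop. 1] as follows.

| $v_{00},v_{10}$ | $v_{01},v_{11}$ | An LRT is optimal for all magnitudes and models |
|---|---|---|
| losses | losses | for all priors |
| losses | gains | if and only if $\pi_0\le2/e$ |
| gains | losses | if and only if $\pi_1\le2/e$ |
| gains | gains | for no priors |

For every other binary sign pattern, including those with zeros, an LRT is always optimal.

In the loss domain with $M\ge3$, randomization is unnecessary exactly when $\pi_{\max}\le1/e$. For $M=2$, it is unnecessary whenever $\pi_{\max}<2/e$. If both binary priors exceed $1/e$, Proposition 4 decides every pattern without zeros.

### B. Example 2: Tversky–Kahneman Weights

Let $w(q)=q^\alpha/(q^\alpha+(1-q)^\alpha)^{1/\alpha}$, the family used in [6], with $1/2\le\alpha<1$. This range contains the estimates $0.61$ and $0.69$ of [4]. Define

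$$\epsilon=1-\alpha,\qquad z=\frac q{1-q},\qquad\delta=\frac{z^\alpha-z}{1+z^\alpha}.$$

Differentiation gives $qw'/w=\alpha-\delta$ and $-q\,d\delta/dq=(1-\delta)(\epsilon z-\alpha\delta)$. For $z\le1$, it holds that $0\le\delta\le\sqrt z-z\le1/4$, and for $z>1$, $\delta<0$. Hence, $w'>0$. Since $w(q)\sim q^\alpha$ near zero, $w'(0^+)=\infty$. Furthermore,

$$qA(q)=-\epsilon-\delta+\frac{(1-\delta)(\epsilon z-\alpha\delta)}{\alpha-\delta}=\epsilon\Big(\frac z\alpha-1\Big)-\frac{\delta T}{\alpha-\delta},$$

where $T=2\alpha-(1+\alpha)\delta-\epsilon^2z/\alpha$.

If $z\le1$, then $\epsilon\le\alpha$ gives $T\ge\alpha-(1+\alpha)/4>0$. Therefore,

$$qA(q)\le\epsilon(2z-1).\tag{11}$$

If $1<z<2$, then $T\le2(\alpha-\delta)$ and $-2\delta\le z-z^\alpha\le\epsilon z\ln z\le\epsilon z(z-1)$. Therefore,

$$qA(q)\le\epsilon(2z-1)+\epsilon z(z-1)\le\epsilon z(2z-1).\tag{12}$$

For $\theta=2/3$ and $\kappa=3\epsilon/4$, condition (4) reads $qA(q)\le\epsilon(2z-1)\rho$ for $0<z<2$, where $\rho=3/(4-2z)$. This follows from (11) and (12), because $\rho-1$ has the sign of $2z-1$ and $\rho\ge z$. Thus, Assumption W holds with $\theta=2/3$. In addition, $w$ is concave on $[0,1/3]$ by (11). It is not concave on $[0,1/2]$, since $A(1/2)=2\epsilon^2/\alpha>0$.

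For equal priors, the conclusions are therefore the same for both families and for every $M\ge2$. An LRT is always optimal exactly when at most one decision is a gain under all hypotheses. Among patterns without zeros, randomization is unnecessary exactly when the pattern is trivial or contains no gain.

The randomization question for $M=2$ with strongly unequal priors is not fully settled here. Some restriction on the priors is needed even in the loss domain. Indeed, both families satisfy $2w(1/2)<w(1)$, so $2w(\pi_0/2)<w(\pi_0)$ for $\pi_0$ near one, and a noiseless binary observation with $v_{00}=v_{10}>0$ then requires randomization. The exact prior at which randomization first becomes necessary remains to be determined.
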